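# THE SMALLEST POSSIBLE REMAINDER IN THE LOCAL BAHADUR REPRESENTATION OF REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

Consider the model $Y=\theta(X)+\varepsilon$, where $X$ has a $d$-dimensional density that is positive and continuous at 0, and $\theta$ has smoothness $p=k+\gamma$ at 0. The error is independent of $X$, has $\alpha$th quantile 0, and has an unknown density that is positive and $\eta$-Hölder near 0. With $\rho_n\asymp n^{-p/(2p+d)}$, Chaudhuri's local Bahadur representation has a remainder of order $\rho_n^{1+\min(\eta,1/2)}$, up to logarithms. We prove that this exponent is optimal among all estimates with the same linear term if and only if $p\le1$ or $\eta\ge1/2$. For $\eta<1/2$ and $p>d+2$, the optimal exponent is
$$1+\min\Big\{\eta+\frac{(1-2\eta)\gamma}{2p+d},\ \eta+\frac{\eta d}{2p}\Big\}.$$
For $1<p\le d+2$, our bounds do not always meet. If $d=1$, $p\ge1$ and the Hölder condition on $\theta$ holds throughout a neighborhood of 0, the optimal exponent is found for every $\eta$.

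*Key words and phrases.* Regression quantiles, Bahadur representation, lower bounds, rough error density.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from the model
$$Y_i=\theta(X_i)+\varepsilon_i,$$
in which $\varepsilon_i$ is independent of $X_i$ and has density $f$ and $\alpha$th quantile 0. Chaudhuri (1991) estimated the Taylor coefficients of $\theta$ at 0 by polynomial quantile regression on the $N_n$ observations in a small cube. His Theorem 3.3 writes the estimation error as an explicit average plus a remainder. If $f$ is positive and $\eta$-Hölder near 0, then up to logarithms the remainder is $O(N_n^{-3/4})$ for $\eta\ge1/2$ and $O(N_n^{-(1+\eta)/2})$ for $\eta<1/2$. The size of such remainders governs what can be proved about statistics built from the estimate [see Chaudhuri, Doksum and Samarov (1997)].

Most work on these remainders concerns particular estimates. Kiefer (1967) found the exact order in the representation of Bahadur (1966). Conditional quantiles were treated by Bhattacharya and Gangopadhyay (1990), and uniform versions of Chaudhuri's theorem were given by Kong, Linton and Xia (2010) and Guerre and Sabbah (2012). Franguridi, Gafarov and Wüthrich (2020) obtained the exponent $3/4$ for one-step corrections of parametric estimates. Fernandes, Guerre and Horta (2021) obtained smaller remainders by smoothing the loss, which changes the linear term.

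Here we keep Chaudhuri's model and his linear term, and ask how small the remainder can be for an *arbitrary* estimate. Two effects compete when $\eta<1/2$. Roughness of $f$ makes the estimating equation nonlinear, which causes the slower rate. But $1/2$ is also the exponent below which a cusp reveals a location polynomially faster than usual [Prakasa Rao (1968), Ibragimov and Has'minskii (1981)]. So a density that harms the representation may carry information with which to repair it.

We show that, for $\eta<1/2$, such a repair is possible exactly when $p>1$. It needs no knowledge of $f$ and no assumption that $f$ really is rough. It does need observations far outside the original cube, although the linear term does not involve them. We also prove lower bounds that determine the best exponent for $p>d+2$ and in several other cases. Each lower bound holds at a pair $(\theta,f)$ that does not depend on $n$, so it applies to Chaudhuri's theorem in the form in which he stated it.

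## 2. Description of the problem and of the estimate

Fix $0<\alpha<1$, an integer $k\ge0$, $0<\gamma\le1$, $c>0$ and an open neighborhood $V$ of $0\in R^d$. Put $p=k+\gamma$. Let $A$ be the set of multi-indices $u$ with $[u]=u_1+\dots+u_d\le k$. Chaudhuri's class $\Theta$ consists of the functions that are $k$ times continuously differentiable on $V$ and satisfy
$$|D^u\theta(x)-D^u\theta(0)|\le c|x|^\gamma,\qquad x\in V,\ [u]=k.$$
We also consider the subclass $\Theta^U$ in which $|D^u\theta(x)-D^u\theta(x')|\le c|x-x'|^\gamma$ for all $x,x'\in V$ and $[u]=k$ [as in Stone (1982)]. The letter $\mathcal T$ stands for either class.

For $0<\eta\le1$ and $L>1$, put $y_0=1/L$. Let $\mathcal F$ be the set of densities $f$ whose distribution function has $F(0)=\alpha$ and for which
$$L^{-1}\le f(y)\le L,\qquad |f(y)-f(y')|\le L|y-y'|^\eta,\qquad y,y'\in[-y_0,y_0].\tag{2.1}$$

Let $q=2p+d$, $\delta_n=an^{-1/q}$ with $a>0$ fixed, and $\rho_n=\delta_n^p$. Let $C_n=[-\delta_n,\delta_n]^d$, $S_n=\{i:X_i\in C_n\}$ and $N_n=\#S_n$. Define
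$$\xi_i=(\delta_n^{-[u]}X_i^u)_{u\in A},\qquad \beta_n(\theta)=(\delta_n^{[u]}D^u\theta(0)/u!)_{u\in A},\qquad Q_n=E(\xi_1\xi_1^T\mid X_1\in C_n),$$
$$M_n(b)=N_n^{-1}\sum_{i\in S_n}\xi_i\,[\alpha-I(Y_i\le\langle b,\xi_i\rangle)],$$
with $M_n=0$ if $N_n=0$. The *remainder* of an estimate $b_n$ of $\beta_n(\theta)$ is
$$R_n=b_n-Z_n(\theta,f),\qquad Z_n(\theta,f)=\beta_n(\theta)+f(0)^{-1}Q_n^{-1}M_n(\beta_n(\theta)).$$
Under the conditions of Section 3, Theorem 3.3 of Chaudhuri (1991) states that his estimate satisfies
$$R_n=O\big((\rho_n\sqrt{\log n}\,)^{1+\min(\eta,1/2)}\big)\quad\text{almost surely}.\tag{2.2}$$
Call a sequence of estimates *local* if it uses only the observations with $|X_i|$ at most a fixed multiple of $\delta_n$. Chaudhuri's estimate is local.

**Construction of $\tilde\beta_n$.** Let $\eta<1/2$ and $\sigma=1-2\eta$. Set
$$z=\min(d,\sigma k)\ \text{ if }\mathcal T=\Theta,\qquad z=\min(d,\sigma p)\ \text{ if }\mathcal T=\Theta^U.\tag{2.3}$$
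Fix a cube $U=[-u_0,u_0]^d\subset V$, and put
$$\nu=n/(\log n)^2,\qquad \ell=\nu^{-p/(q-z)},\qquad s=u_0(\nu\ell^2)^{-1/d},\qquad U_n=[-s,s]^d.$$
Since $z\le d$, we have $U_n\subset U$.

A *slab* is a set $\{(x,y):x\in B,\ y-P(x)\in J\}$, where $B\subset U$ is an axis-parallel cube, $P$ is a polynomial of degree at most $k$ and $J$ is an interval, possibly unbounded. A *candidate* is a triple $(\tilde\theta,\tilde f,\tilde w)$ with $\tilde\theta\in\mathcal T$, $\tilde f\in\mathcal F$ and $L^{-1}\le\tilde w\le L$ on $U$. It defines the measure $\tilde\mu$ with density $\tilde w(x)\tilde f(y-\tilde\theta(x))$ on $U\times R$. Fix a sequence of candidates that is dense for the uniform norm on $U$ in the first entry and the $L_1$ norms in the other two. Let $\mu_n$ be the empirical measure of the data.

*Step 1.* Select the first candidate in the sequence such that
$$\big|\tilde\mu(H)^{1/2}-\mu_n(H)^{1/2}\big|\le\nu^{-1/2}\tag{2.4}$$
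for every slab $H$ with rational parameters, and
$$\Big|n^{-1}\sum_{X_i\in U_n}[I(Y_i\le\tilde\theta(X_i))-\alpha]\Big|\le\ell s^d.\tag{2.5}$$

*Step 2.* With $\hat Q_n=N_n^{-1}\sum_{i\in S_n}\xi_i\xi_i^T$, set
$$\tilde\beta_n=\beta_n(\tilde\theta)+\tilde f(0)^{-1}\hat Q_n^{-1}M_n(\beta_n(\tilde\theta)).$$
If either step cannot be carried out, set $\tilde\beta_n=0$.

## 3. Main theorems

The following conditions are assumed in all results.

**CONDITION 3.1.** $X_i$ has a density $w$ on $V$ that is positive there and continuous at 0, and $L^{-1}\le w\le L$ on $U$.

**CONDITION 3.2.** $f\in\mathcal F$. Moreover, $L$ is so large that the normal density with variance 1 and $\alpha$th quantile 0 satisfies (2.1) on $[-y_0,y_0]$ with a constant smaller than $L$.

These are Chaudhuri's conditions with the constants named. Any $w$ and $f$ allowed by him satisfy them for small $u_0$ and large $L$. For $\eta<1/2$ and $0\le z<q$, define
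$$\kappa_1=\eta+\frac{\sigma\gamma}{q},\qquad K(z)=\min\Big\{\kappa_1,\ \frac{\eta q}{q-z}\Big\}.$$
The function $K$ is nondecreasing, $K(0)=\eta$, and $\eta<K(z)<1/2$ for $z>0$.

**THEOREM 3.1 (Lower bounds).** *Take any sequence of estimates, possibly depending on $w$ and on all the constants above. In each of the following cases there is a fixed pair $(\theta,f)\in\mathcal T\times\mathcal F$ such that*
$$\limsup_n P_{\theta,f}\big(|R_n|>\rho_n^{1+\kappa}/\log n\big)\ge1/2.$$

(i) $\kappa=1/2$.

(ii) $\eta<1/2$ *and* $\kappa=K(d)$.

(iii) $\eta<1/2$, *the estimates are local, and* $\kappa=\eta$.

(iv) $\eta<1/2$, $k=0$, $\mathcal T=\Theta$ *and* $\kappa=\eta$.

(v) $\eta<1/2$, $d=1$, $p\ge1$ *and* $\kappa=K(\sigma p)$.

**THEOREM 3.2 (An improved representation).** *Let $\eta<1/2$ and let $z$ be given by (2.3). There is $n_0$, depending only on $\alpha,a,c,k,\gamma,d,\eta,L,u_0$, such that the remainder of $\tilde\beta_n$ satisfies*
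$$\sup_{\mathcal T\times\mathcal F}P_{\theta,f}\big(|R_n|>\rho_n^{1+K(z)}(\log n)^2\big)\le n^{-2},\qquad n\ge n_0.$$

Let $\kappa^*(\mathcal T)$ be the supremum of those $\kappa$ for which some sequence of estimates has $R_n=O(\rho_n^{1+\kappa})$ almost surely at every $(\theta,f)\in\mathcal T\times\mathcal F$.

**THEOREM 3.3 (Chaudhuri's class).**

(i) $\kappa^*(\Theta)=\min(\eta,1/2)$ *if and only if $p\le1$ or $\eta\ge1/2$.*

(ii) *If $\eta<1/2$, then $K(\min(d,\sigma k))\le\kappa^*(\Theta)\le K(d)$. If in addition $\sigma k\ge d$ or $\eta k\ge\gamma$, and in particular if $p>d+2$, then*
$$\kappa^*(\Theta)=\min\Big\{\eta+\frac{(1-2\eta)\gamma}{2p+d},\ \eta+\frac{\eta d}{2p}\Big\}.$$

**THEOREM 3.4 (The uniform class).** *If $\eta\ge1/2$, then $\kappa^*(\Theta^U)=1/2$. If $\eta<1/2$, then*
$$\eta<K(\min(d,\sigma p))\le\kappa^*(\Theta^U)\le K(d),$$
*and for $d=1$ and $p\ge1$ we have $\kappa^*(\Theta^U)=K(\min(1,\sigma p))$.*

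## 4. Two further asymptotic results

The asymptotic variance of a regression quantile involves $f(0)$. Step 1 supplies an estimate of it.

**PROPOSITION 4.1.** *If $\eta<1/2$ and $z=d$ in (2.3), then $|\tilde f(0)-f(0)|=O(n^{-\eta/2}(\log n)^\eta)$ almost surely. No estimate of $f(0)$ has error $O_P(n^{-\eta/2}/\log n)$ uniformly over $\mathcal T\times\mathcal F$.*

PROOF. The upper bound is (6.13) below, with $\ell=\nu^{-1/2}$. Step 4 of the proof of Theorem 3.1 gives two pairs whose sample laws merge in total variation and whose values of $f(0)$ differ by $n^{-\eta/2}(\log\log n)^{-1-\eta}$. This gives the lower bound. □

**PROPOSITION 4.2.** *Let $\eta<1/2$. There is a sequence of estimates, not depending on $c$, $L$ or $u_0$, for which $R_n=O(\rho_n^{1+K(z)}(\log n)^2)$ almost surely whenever the assumptions of Theorem 3.2 hold for some values of these constants.*

PROOF. Use $c=L=j$ and $u_0=1/j$, where $j=j(n)\to\infty$ so slowly that $n$ exceeds the corresponding $n_0$. A fixed $(\theta,f,w)$ satisfies the assumptions for all large $j$. Apply the Borel–Cantelli lemma. □

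## 5. Discussion and remarks

1. For $d=1$, $p=4$ and $\eta<1/2$, Theorem 3.3 gives $\kappa^*(\Theta)=\min\{9\eta/8,(1+7\eta)/9\}$, with a change of regime at $\eta=8/25$. For $d=1$, $p=2$ and $\eta<1/2$, Theorem 3.4 gives $\kappa^*(\Theta^U)=5\eta/\max(4,3+4\eta)$. In both cases (2.2) gives $\eta$, which by Theorem 3.1(iii) is the exact worst-case exponent of Chaudhuri's own estimate.

2. Three obstructions appear in these formulas. The term $\kappa_1$ comes from the difficulty of estimating the $k$th derivatives of $\theta$. The term $\eta q/(q-d)$ arises because a feature of $f$ cannot be placed relative to the quantile more accurately than $n^{-1/2}$. The term $\eta q/(q-\sigma p)$ comes from a narrow spike of $f$ that is hidden by fluctuations of $\theta$.

3. For $p\le1$ and $\eta<1/2$, it matters that Chaudhuri imposes the Hölder condition only at 0. His exponent is optimal over $\Theta$ but not over $\Theta^U$. A function in $\Theta$ can then change almost discontinuously by one period of an oscillation in $f$, and the oscillation does not reveal the change.

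4. That irregular errors permit faster estimation of a regression function is known [Meister and Reiß (2013), Baraud, Birgé and Sart (2017)]. Our $\tilde\beta_n$ has the same first-order behavior as Chaudhuri's estimate, and only its remainder is improved. Step 1 is a minimum distance procedure in the spirit of Yatracos (1985) and of the interval tests of Compton and Valiant (2025). Its analysis rests on Proposition 6.1, which makes no shape assumption on $f$. The lower bounds use the two-point method [Le Cam (1973)] and the second moment method [Ingster and Suslina (2003)]. The occupation time bound for case (v) uses the idea of local nondeterminism [Berman (1973)].

5. When $\eta<1/2$, $k\ge1$, $\sigma k<d$ and $\eta k<\gamma$, the bounds in Theorem 3.3(ii) can differ, and we have not determined $\kappa^*(\Theta)$ where they do. The results concern the whole coefficient vector, as (2.2) does. We have not optimized the logarithms or sought an efficient algorithm for Step 1.

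## 6. Proofs of the theorems in Section 3

We write $\rho=\rho_n$ and $\delta=\delta_n$, take $n$ large, and let $C$ denote constants that do not depend on $n$. The eigenvalues of $Q_n$ are bounded away from 0 and infinity. By Bernstein's inequality, $N_n\asymp n\delta^d\asymp\rho^{-2}$ outside an event of probability $o(n^{-2})$.

Let $r$ be $\theta$ minus its Taylor polynomial of degree $k$ at 0. For $\Delta\in R^A$, write
$$M_n(\beta_n(\theta))-M_n(\beta_n(\theta)+\Delta)=m(\Delta)+W(\Delta),\tag{6.1}$$
where
$$m(\Delta)=E\big[\xi_1\{F(\langle\Delta,\xi_1\rangle-r(X_1))-F(-r(X_1))\}\mid X_1\in C_n\big].$$
For small nonrandom $\Delta$, and given $S_n$, the vector $W(\Delta)$ is an average of $N_n$ i.i.d. bounded centered vectors with second moments $O(|\Delta|)$. In particular, $W(\Delta)=O_P(\rho|\Delta|^{1/2})$.

### Proof of Theorem 3.1

*Step 1: Reduction to two hypotheses.* Call $(\theta_0,f_0)\in\mathcal T\times\mathcal F$ *regular* if the following hold:

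- $\theta_0$ is a polynomial of degree at most $k$ near 0, and satisfies its Hölder condition with a constant smaller than $c$.
- $f_0$ is positive and infinitely differentiable, equals the normal density of Condition 3.2 outside a compact set, and satisfies (2.1) on $[-y_0,y_0]$ with a constant smaller than $L$.

Regular pairs exist. For such a pair,
$$\int\{f_0(y+t)-f_0(y)\}^2/f_0(y)\,dy\le Ct^2,\qquad|t|\le1.\tag{6.2}$$
Measure the distance between two pairs by
$$\sup|\theta-\theta'|+\max_{u\in A}\sup_V|D^u(\theta-\theta')|+\|f-f'\|_\infty+\|f-f'\|_1,$$
truncated at 1. This makes $\mathcal T\times\mathcal F$ complete.

Let $\pi_n(\theta,f)$ be the probability in the theorem. For fixed $n$, it is lower semicontinuous. Indeed, if a sequence of pairs converges, their sample laws converge in total variation and their statistics $Z_n$ converge almost everywhere, so Fatou's lemma applies.

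We will show that for every regular $(\theta_0,f_0)$ there are regular pairs $(\theta_n,f_n)\to(\theta_0,f_0)$ with $\liminf\pi_n(\theta_n,f_n)\ge1/2$. This suffices. It lets us choose integers $n_j\uparrow\infty$ and nested closed balls, with regular centers and radii tending to 0, such that $\pi_{n_j}>1/2-1/j$ on the $j$th ball. Their common point is the required pair.

So fix a regular pair. We construct regular pairs $(\theta^0,f^0)$ and $(\theta^1,f^1)$ tending to it, with sample laws $P^0,P^1$ and statistics $Z^j=Z_n(\theta^j,f^j)$, such that
$$\|P^0-P^1\|_{TV}\to0,\qquad P^0\big(|Z^1-Z^0|>2\rho^{1+\kappa}/\log n\big)\to1.\tag{6.3}$$
By the triangle inequality, the two values of $\pi_n$ then add up to at least $1-o(1)$. The argument also works if $P^j$ is a mixture over regular pairs that share the same $Z^j$. For the first limit in (6.3), it is enough that the squared Hellinger distance for one observation be $o(1/n)$.

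With $\Delta=\beta_n(\theta^1)-\beta_n(\theta^0)$, equation (6.1) gives
$$f^1(0)Q_n(Z^1-Z^0)=\{f^1(0)Q_n\Delta-m(\Delta)\}-W(\Delta)+\Big\{1-\frac{f^1(0)}{f^0(0)}\Big\}M_n(\beta_n(\theta^0)).\tag{6.4}$$
Let $e_u$ be the unit vectors of $R^A$. If $r=0$ on $C_n$, then
$$m(te_0)=\{F(t)-\alpha\}Q_ne_0.\tag{6.5}$$

Put $\zeta=1/\log\log n$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals 1 on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. We use the same letter in dimension 1. Let $\psi$ be smooth, even and supported in $(-1,1)$, with $\int\psi=0$ and $\psi(y)=1-y^2$ near 0. Every perturbation below tends to 0, adds $O(\zeta)$ to the relevant Hölder constant, and preserves $\int f=1$ and $F(0)=\alpha$. The perturbed pairs are regular for large $n$.

*Step 2: The exponent $1/2$.* Take $f^0=f^1=f_0$ and $\theta^j=\theta_0+j\zeta\rho\chi(x/\delta)$. By (6.2), the squared Hellinger distance is $O(\delta^d\zeta^2\rho^2)=o(1/n)$.

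Here $\Delta=\zeta\rho e_0$. The first term of (6.4) is $O(\rho^2)$ by (6.5), and the last is zero. Given $S_n$, the 0th coordinate of $N_nW(\Delta)$ is a centered binomial variable with variance of order $\zeta/\rho\to\infty$. By the central limit theorem, $|W(\Delta)|\ge\zeta\rho^{3/2}$ with probability tending to 1. This proves (i). From now on, $\eta<1/2$.

*Step 3: The exponent $\kappa_1$.* Put $\lambda=\rho^{\sigma/q}$ and $\chi_1(x)=\chi(x)-\chi(2x)$. Take
$$f^0=f^1=f=f_0+\zeta\rho^\eta\psi(\cdot/\rho),$$
$$\theta^0=\theta_0+\zeta\rho\chi_1(x/\delta),\qquad\theta^1=\theta^0+\zeta(\lambda\delta)^\gamma x_1^k\,\chi(x/(\lambda\delta)).$$
The Fisher information of $f$ is $O(\rho^{-\sigma})$. So the squared Hellinger distance is at most $C(\lambda\delta)^d(\zeta\rho\lambda^p)^2\rho^{-\sigma}=O(\zeta^2/n)$.

With $u=(k,0,\dots,0)$, we have $\Delta=\zeta\lambda^\gamma\rho\,e_u$, and $r=\zeta\rho\chi_1(x/\delta)$ on $C_n$. For $|y|\le2\zeta\rho$,
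$$f(0)-f(y)=\zeta\rho^\eta(y/\rho)^2+O(\rho).$$
Hence the $u$th coordinate of the first term of (6.4) is
$$|\Delta|\Big\{\zeta^3\rho^\eta E\big[\xi_{1,u}^2\,\chi_1(X_1/\delta)^2\mid X_1\in C_n\big]+O(\rho^\eta\lambda^\gamma+\rho)\Big\}\asymp\zeta^4\rho^{1+\kappa_1}.$$
The last term of (6.4) is zero. The term $W(\Delta)=O_P(\rho^{3/2})$ is negligible because $\kappa_1<1/2$. Thus (6.3) holds with $\kappa=\kappa_1$.

*Step 4: A displaced spike.* For $0<h\le\rho$, take
$$f^j(y)=f_0(y)+\zeta h^\eta\psi(y/h-j),\qquad\theta^j=\theta_0-jh.$$
Under $P^j$, the density of $Y-\theta_0(X)$ given $X$ is $f_0(y+jh)+\zeta h^\eta\psi(y/h)$. The spikes coincide, so by (6.2) the squared Hellinger distance between these two densities is $O(h^2)$.

Since $f^1(0)=f_0(0)$ and $F^0(-h)=F_0(-h)$, the first term of (6.4) is $O(h^2)$. The second is $O_P(\rho h^{1/2})$. By the central limit theorem, $|M_n(\beta_n(\theta^0))|\ge\zeta\rho$ with probability tending to 1. The third term then dominates, and $|Z^1-Z^0|\ge\zeta^2\rho h^\eta/C$.

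The choice $h=\zeta n^{-1/2}$ gives (6.3) with $\kappa=\eta q/(q-d)$. Together with Step 3, this proves (ii).

For local estimates, only the laws of the observations with $|X_i|\le C\delta$ need to merge. This holds if $n\delta^dh^2\to0$. The choice $h=\zeta\rho$ proves (iii).

*Step 5: A jump by one period.* Let $k=0$ and $h=\zeta\rho$. Let $f^0=f^1=f$ be the density of
$$F(y)=F_0(y)+(2\pi)^{-1}\zeta h^{1+\eta}\chi(y)\sin(2\pi y/h).$$
Take $\theta^j=\theta_0+jh\chi_n$, where $\chi_n$ is continuous, takes values in $[0,1]$, equals 1 on $C_n$ and vanishes outside $(1+n^{-2})C_n$. Since $|h\chi_n(x)-h\chi_n(0)|\le\zeta|x|^\gamma$, this perturbation is allowed in $\Theta$.

By periodicity and (6.2), the squared Hellinger distance between $f$ and $f(\cdot-h)$ is $O(h^2)$. For one observation it is therefore $O(\delta^dh^2+n^{-2})=o(1/n)$.

Now $F(h)-\alpha=hf_0(0)+O(h^2)$, whereas $f(0)=f_0(0)+\zeta h^\eta$. So the first term of (6.4) has exact order $\zeta h^{1+\eta}$. It dominates $W(\Delta)=O_P(\rho^{3/2})$, and the last term is zero. This proves (iv).

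*Step 6: A hidden spike.* Let $d=1$ and $p\ge1$. Put
$$h=(n\log^3n)^{-p/(q-\sigma p)},\qquad f=f_0+\zeta h^\eta\psi(\cdot/h),\qquad\theta^j=\theta_0+j\zeta\rho\chi(x/\delta).$$
Then $h=o(\rho)$ and $nh^{1+2\eta+1/p}=(\log n)^{-3}$. Define the random function
$$G(x)=\frac{\zeta}{\log n}\sum_v\sum_iV_{v,i}\,v^p\chi(x/v-i),$$
where the $V_{v,i}$ are independent and uniform on $[-1,1]$. The scale $v$ runs through those of $\delta,\delta/2,\delta/4,\dots$ that are at least $h^{1/p}/4$. The integer $i$ runs through the values for which $[(i-1)v,(i+1)v]\subset(-\delta,\delta)\setminus\{0\}$.

There are $O(\log n)$ scales, so $G^{(k)}$ has $\gamma$-Hölder constant $O(\zeta)$. Also $|G|\le C\zeta\rho$, and $G$ vanishes near 0. Thus the pairs $(\theta^j+G,f)$ are regular and share one statistic $Z^j$. Let $P^j$ be the mixture of their sample laws.

Let $\bar P^j$ be the sample law under which the density of $Y$ given $X=x$ is $f_0(y-\theta^j(x))$ for $x\in C_n$, and $f(y-\theta_0(x))$ otherwise. As in Step 2, $\|\bar P^0-\bar P^1\|_{TV}\to0$. We claim that $\|P^j-\bar P^j\|_{TV}\to0$ too.

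With $G'$ an independent copy of $G$,
$$\int\Big(\frac{dP^j}{d\bar P^j}\Big)^2d\bar P^j=E\Big(1+\int_{C_n}\Gamma(G(x),G'(x))\,w(x)\,dx\Big)^n,$$
where
$$\Gamma(t,t')=\int\frac{\{f(y-t)-f_0(y)\}\{f(y-t')-f_0(y)\}}{f_0(y)}\,dy.$$
Split each factor into a shift of $f_0$ and a spike. For $|t|,|t'|\le C\zeta\rho$, the product of the shifts contributes $O(\zeta^2\rho^2)$ by (6.2). The mixed products contribute $O(\zeta^2\rho h^{1+\eta})$. The two spikes contribute at most $Ch^{1+2\eta}I(|t-t'|\le2h)$. So the second moment is at most
$$e^{C\zeta^2}E\exp(Cnh^{1+2\eta}T),\tag{6.6}$$
where $T$ is the Lebesgue measure of $\{x\in C_n:|G(x)-G'(x)|\le2h\}$.

Given $x_1,\dots,x_m\in C_n$, let $d_l$ be the distance from $x_l$ to $\{0,\pm\delta,x_1,\dots,x_{l-1}\}$. If $d_l\ge h^{1/p}$, choose the scale $v\in(d_l/4,d_l/2]$ and an integer $i$ nearest to $x_l/v$. The corresponding bump occurs in $G$, equals 1 at $x_l$ and vanishes at $x_1,\dots,x_{l-1}$. Conditionally on $G'$ and on all other coefficients of $G$, the event $|G(x_l)-G'(x_l)|\le2h$ therefore has probability at most $\min(1,h'/d_l^p)$, where $h'=Ch(\log n)/\zeta$. This bound is trivial if $d_l<h^{1/p}$.

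The probability that all $m$ events occur is thus at most the product of these bounds. Integrate over $x_m,x_{m-1},\dots,x_1$ in turn. Since $p\ge1$, we obtain
$$ET^m\le\prod_{l=1}^m\Big\{2(l+2)\int_0^1\min(1,h'/x^p)\,dx\Big\}\le m!\,\big(C(h')^{1/p}\log n\big)^m.$$
Because $nh^{1+2\eta}(h')^{1/p}\log n\le C/(\zeta\log n)\to0$, the quantity (6.6) tends to 1. This proves the claim.

We may now check the second limit in (6.3) under $\bar P^0$, where the observations in $C_n$ follow $(\theta_0,f_0)$. There $\Delta=\zeta\rho e_0$ and $m(\Delta)=f_0(0)Q_n\Delta+O(\rho^2)$, while both statistics $Z^j$ use $f(0)=f_0(0)+\zeta h^\eta$. By (6.4),
$$|Z^1-Z^0|\ge\zeta^2\rho h^\eta/C-O_P(\rho^{3/2}).$$
Put $\kappa=\eta q/(q-\sigma p)$. Then $\kappa<1/2$ and $h^\eta\ge\rho^\kappa(\log n)^{-3/4}/C$, so (6.3) holds. Together with Step 3, this proves (v). □

### Auxiliary results for Theorem 3.2

From here on, constants depend only on the quantities listed in Theorem 3.2. We write $|B|$ for the volume of $B$.

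**FACT 6.1.** *Let $\pi$ be a polynomial of degree at most $k$, and let $\omega=\max_B\pi-\min_B\pi$ be its oscillation on a cube $B$.*

(a) *On a subcube whose side is $v$ times that of $B$, the oscillation of $\pi$ is at most $Cv\omega$.*

(b) *Let $\omega>0$, and let $X$ have a density on $B$ that is at least $L^{-2}/|B|$. Then the law of $\pi(X)$ dominates $c_1$ times the uniform law on some interval of length $c_2\omega$. Here $c_1,c_2\in(0,1)$ depend only on $k,d,L$.*

PROOF. Rescale so that $B=[0,1]^d$ and $\omega=1$. Oscillation is a norm on polynomials modulo constants, so the first and second derivatives of $\pi$ are bounded by $C$. This gives (a).

Some partial derivative, say the first, has absolute value at least $1/d$ at some point. It is then at least $1/(2d)$ in absolute value on a subcube of a fixed side $v_0$. Within this subcube, restrict the other coordinates to a cube whose side is a small fixed multiple of $v_0$. The images under $\pi$ of the resulting segments parallel to the first axis contain a common interval of length $v_0/(4d)$. A change of variables along each segment bounds the density of $\pi(X)$ from below on that interval. □

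**FACT 6.2** [Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. *Let $\mu_n$ be the empirical measure of an i.i.d. sample from $\mu$. For a countable class of sets with shatter function $\mathbb S$, each of*
$$\sup_H\frac{\mu(H)-\mu_n(H)}{\mu(H)^{1/2}}\qquad\text{and}\qquad\sup_H\frac{\mu_n(H)-\mu(H)}{\mu_n(H)^{1/2}}$$
*exceeds $t$ with probability at most $4\,\mathbb S(2n)e^{-nt^2/4}$.*

Let $\mu$ be the law of $(X_1,Y_1)$. For a candidate, put $g=\tilde\theta-\theta$. Write $f_h(y)=\{F(y+h)-F(y)\}/h$, and define $\tilde f_h$ likewise. Both functions are Lipschitz with constant $Lh^{\eta-1}$ on $[-y_0,y_0-h]$.

Slabs only measure averages over $x$. The next result turns agreement of these averages into agreement at every $x$, even when $g$ varies by much more than the height of the slabs.

**PROPOSITION 6.1.** *Suppose that a candidate satisfies*
$$|\mu(H)^{1/2}-\tilde\mu(H)^{1/2}|\le2\nu^{-1/2}\quad\text{for all slabs }H.\tag{6.7}$$
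*Let $B\subset U$ be a cube on which $|\theta-P|\le t$ and $|\tilde\theta-\tilde P|\le t$, for polynomials $P,\tilde P$ of degree at most $k$. Assume $t+(\nu|B|)^{-1/2}\le(\log n)^{-3}$. Put $\pi=\tilde P-P$, and let $\omega$ be its oscillation on $B$. Then, for large $n$,*

(a) $\sup_B|\pi|\le C\{t+(\nu|B|)^{-1/2}\}$.

*Further, let $0<h\le(\log n)^{-3}$ and $\tau=th^{\eta-1}+(\nu|B|h)^{-1/2}$. For $|y|,|y'|\le y_0/2$,*

(b) $|f_h(y)-\tilde f_h(y-g(x))|\le C\tau$ *for every* $x\in B$;

(c) $|f_h(y)-f_h(y')|\le C\tau$ *whenever* $|y-y'|\le\omega$.

PROOF. Write $w(B')=\int_{B'}w$, and similarly for $\tilde w$. Applied to $B'\times R$, (6.7) gives
$$|w(B')/\tilde w(B')-1|\le C(\nu|B'|)^{-1/2}.\tag{6.8}$$

*Step 1.* Let $\Lambda=\sup_B|\pi|$. The hypotheses are symmetric in the true triple and the candidate. By Fact 6.1(a), we may therefore assume that $\pi\ge\Lambda/2$ on a subcube $B'$ with $|B'|\ge|B|/C$. The slab $H=\{x\in B',\ y\le\tilde P(x)-t\}$ has $\tilde\mu(H)\le\alpha\tilde w(B')$ and $\mu(H)\ge F(\Lambda/2-2t)w(B')$. By (6.7) and (6.8),
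$$F(\Lambda/2-2t)\le\alpha+C(\nu|B|)^{-1/2}.$$
Since $F(v)\ge\alpha+\min(v,y_0)/L$ for $v\ge0$, part (a) follows.

*Step 2.* Divide $B$ into a fixed number of equal subcubes, on each of which $\pi$ has oscillation at most $c_2\omega/4$. Let $B'$ be one of them, or $B$ itself, and let $|y|\le3y_0/4$. Consider the two slabs over $B'$ with $J=(y,y+h]$ and polynomials $P$ and $\tilde P$. By (a), each has measure at most $Ch|B'|$ under both $\mu$ and $\tilde\mu$. By (6.7), its two measures differ by at most $C(h|B'|/\nu)^{1/2}$. Divide by $hw(B')$, and use (6.8) and the Lipschitz bound. This gives
$$|f_h(y)-\tilde E_{B'}\tilde f_h(y-\pi(X))|\le C\tau,\qquad|\tilde f_h(y)-E_{B'}f_h(y+\pi(X))|\le C\tau,\tag{6.9}$$
where $E_{B'}$ and $\tilde E_{B'}$ are averages over $B'$ with weights $w$ and $\tilde w$. If $\omega=0$, then (b) follows from $|g-\pi|\le2t$, and (c) is trivial. Assume that $\omega>0$.

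*Step 3.* Let $J_j=\{y:|y|\le y_0/2+j\Lambda\}$. For $j\le3\log^2n$, these intervals lie in $[-3y_0/4,3y_0/4]$. Let $\Phi_j$ be the largest change of $f_h$ or $\tilde f_h$ between two points of $J_j$ at distance at most $\omega$. Define $\phi_j$ in the same way with distance at most $c_2\omega/4$.

Apply (6.9) on the subcube containing $x$. For $x\in B$ and $y\in J_j$, it yields
$$|f_h(y)-\tilde f_h(y-\pi(x))|\le C\tau+\phi_{j+1},\tag{6.10}$$
and the same bound for $|\tilde f_h(y)-f_h(y+\pi(x))|$. The range of $\pi$ on $B$ is an interval of length $\omega$. So, if $|y-y'|\le\omega$, there are $x,x'\in B$ with $y-\pi(x)=y'-\pi(x')$, and likewise with plus signs. Hence
$$\Phi_j\le C\tau+2\phi_{j+1}.\tag{6.11}$$

Next let $y,y+v\in J_j$ with $0\le v\le c_2\omega/4$. By (6.9) with $B'=B$, the difference $f_h(y+v)-f_h(y)$ is within $C\tau$ of
$$\tilde E_B\big[\tilde f_h(y+v-\pi(X))-\tilde f_h(y-\pi(X))\big].$$
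By Fact 6.1(b), the law of $y-\pi(X)$ is a mixture that gives weight $c_1$ to the uniform law on some interval $[y_1,y_1+c_2\omega]$. The other component contributes at most $(1-c_1)\phi_{j+1}$. For the uniform component,
$$\frac1{c_2\omega}\Big|\int_{y_1}^{y_1+c_2\omega}\{\tilde f_h(u+v)-\tilde f_h(u)\}\,du\Big|=\frac1{c_2\omega}\Big|\int_{y_1}^{y_1+v}\{\tilde f_h(u+c_2\omega)-\tilde f_h(u)\}\,du\Big|\le\frac{\Phi_{j+1}}4.$$
The same argument applies with $f$ and $\tilde f$ exchanged. Using (6.11) and $\phi_{j+1}\le\phi_{j+2}$, we conclude that
$$\phi_j\le C\tau+(1-c_1)\phi_{j+1}+c_1\Phi_{j+1}/4\le C\tau+(1-c_1/2)\phi_{j+2}.$$
Iterate this $\lceil\log^2n\rceil$ times. Since $\phi_j\le L$ and $\tau\ge n^{-1/2}/C$, we get $\phi_1\le C\tau$. Now (6.11) gives (c). Part (b) follows from (6.10), the bound $|g-\pi|\le2t$ and the Lipschitz property of $\tilde f_h$. □

### Proof of Theorem 3.2

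*Step 1: The good event.* Put $h_0=C_0\rho\log n$, with $C_0$ chosen below. Outside an event of probability $o(n^{-2})$, uniformly over the model, the following statements hold.

(E1) $|\mu_n(H)^{1/2}-\mu(H)^{1/2}|\le\nu^{-1/2}/2$ for all slabs with rational parameters.

(E2) $|n^{-1}\sum_{X_i\in U_n}[I(\varepsilon_i\le y)-F(y)]|\le\ell s^d$ for $y=0$ and $y=\pm2L^2\ell$, and no $\varepsilon_i$ is 0.

(E3) $|M_n(\beta_n(\theta))|+\|\hat Q_n-Q_n\|\le C\rho\log n$.

(E4) $\sup_{|\Delta|\le h_0}|W(\Delta)|\le\rho^{3/2}\log^2n$.

Statement (E1) follows from Fact 6.2. A slab is cut out by a bounded number of polynomial inequalities of bounded degree, so the shatter function grows polynomially. Statement (E2) follows from Bernstein's inequality, since $n\ell^2s^d=u_0^d\log^2n$. Statement (E3) follows from Hoeffding's inequality given $S_n$, since $M_n(\beta_n(\theta))$ has conditional mean $O(\rho)$.

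For (E4), apply Bernstein's inequality at the polynomially many points $\Delta$ of a grid of mesh $\rho^2$. Moving within one cell of the grid changes the $i$th indicator only if $|Y_i-\langle\beta_n(\theta)+\Delta,\xi_i\rangle|\le C\rho^2$. The expected number of such $i\in S_n$ is $O(1)$. With the required probability, it is at most $\log^2n$ for all cells at once. The resulting error in $W$ is $O(\rho^2\log^2n)$.

We work on the good event from now on. The true triple satisfies (2.4) with half the threshold, and it satisfies (2.5). All sufficiently close candidates then pass both tests, so a candidate is selected. It satisfies (6.7), first for rational slabs and then for all slabs by continuity.

Let $\Delta=\beta_n(\tilde\theta)-\beta_n(\theta)$, and let $\pi^*$ be the difference of the Taylor polynomials of $\tilde\theta$ and $\theta$ at 0. Apply Proposition 6.1(a) to $C_n$ with $t=C\rho$. For a suitable $C_0$, it gives $|\Delta|\le h_0$ and $|\pi^*|+|r|\le h_0$ on $C_n$. Set
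$$\Omega=\sup_{|y|\le h_0}|f(y)-f(0)|.$$
Then $|m(\Delta)-f(0)Q_n\Delta|\le C\Omega|\Delta|$. By (6.1),
$$R_n=\Delta-f(0)^{-1}Q_n^{-1}\{m(\Delta)+W(\Delta)\}+\{\tilde f(0)^{-1}\hat Q_n^{-1}-f(0)^{-1}Q_n^{-1}\}M_n(\beta_n(\tilde\theta)),$$
and $|M_n(\beta_n(\tilde\theta))|\le Ch_0$. Therefore
$$|R_n|\le C\big\{\Omega|\Delta|+h_0|\tilde f(0)-f(0)|+\rho^{3/2}\log^2n\big\}.\tag{6.12}$$

*Step 2: The density at 0 and the intercept.* Every point of $U_n$ lies in a cube $B\subset U_n$ of side $s\ell^{\sigma/d}$. From the definitions, $s^p=u_0^p\ell^{1-z/d}$ and $\nu|B|\ell=u_0^d\ell^{-2\eta}$.

For a function in $\Theta$, the $k$th derivatives oscillate by at most $Cs^\gamma$ on $U_n$. Taylor expansion at the center of $B$ therefore has error at most
$$Cs^\gamma(s\ell^{\sigma/d})^k\le C\ell^{1+(\sigma k-z)/d}.$$
For a function in $\Theta^U$, the error is at most $C(s\ell^{\sigma/d})^p\le C\ell^{1+(\sigma p-z)/d}$. By (2.3), it is at most $C\ell$ in both cases. Apply Proposition 6.1(b) with $t=C\ell$ and $h=\ell$. By the Hölder condition on $f$ and $\tilde f$, we obtain
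$$|f(y)-\tilde f(y-g(x))|\le C\ell^\eta,\qquad x\in U_n,\ |y|\le y_0/2.\tag{$*$}$$

If $g>2L^2\ell$ throughout $U_n$, then by (E2) the average in (2.5) would be at least $(2^{d+1}-1)\ell s^d$, which is impossible. In the same way, $g<-2L^2\ell$ cannot hold throughout $U_n$. As $g$ is continuous, $|g(x_*)|\le2L^2\ell$ at some $x_*\in U_n$. Taking $x=x_*$ and $y=0$ in $(*)$ gives
$$|\tilde f(0)-f(0)|\le C\ell^\eta.\tag{6.13}$$

The range of $g$ on $U_n$ is an interval of length at least $|g(0)|-2L^2\ell$. Apply $(*)$ at two points, as in the derivation of (6.11), and use the Hölder condition for the remaining distance $2L^2\ell$. This shows that $|f(y)-f(y')|\le C\ell^\eta$ whenever $|y|,|y'|\le y_0/2$ and $|y-y'|\le|g(0)|$. Since $|g(0)|\le h_0$, moving from 0 in steps of length $|g(0)|$ gives
$$\Omega|g(0)|\le Ch_0\ell^\eta.\tag{6.14}$$

*Step 3: The other coefficients.* Write $\Delta=g(0)e_0+\Delta'$, and suppose that $\Delta'\ne0$. Note that $\ell\le h_0$. For $\ell\le h\le h_0$, put
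$$t_h=(h^\sigma/\nu)^{p/q},\qquad\lambda_h=(t_h/\rho)^{1/p}.$$
Then $\lambda_h\le1$ for large $n$. Also $t_h\le h$, because $z\le\sigma p$ implies $h\ge\nu^{-p/(q-\sigma p)}$.

Apply Proposition 6.1(c) on the cube $\lambda_hC_n$, with the Taylor polynomials at 0 and $t=Ct_h$. By the choice of $t_h$, we have $\tau\asymp t_hh^{\eta-1}$. By equivalence of norms, the oscillation of $\pi^*$ on this cube is at least $\lambda_h^k|\Delta'|/C$. So, for $|y|,|y'|\le2h_0$ and $|y-y'|\le h$,
$$|f_h(y)-f_h(y')|\le Ct_hh^{\eta-1}\Big(1+\frac h{\lambda_h^k|\Delta'|}\Big).$$
Since $t_h=\rho\lambda_h^p$ and $|\Delta'|\le h_0$, this gives
$$|\Delta'|\,|f_h(y)-f_h(y')|\le C\big(h_0t_hh^{\eta-1}+\rho\lambda_h^\gamma h^\eta\big).\tag{6.15}$$

Let $h$ run through $h_0,h_0/2,\dots$, ending at the value in $[\ell,2\ell)$. At the last scale, $|f_h-f|\le C\ell^\eta$. Consecutive scales are linked by
$$f_{2h}(y)-f_h(y)=\tfrac12\{f_h(y+h)-f_h(y)\}.$$
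Telescope $f(y)$ and $f(0)$ up to the scale $h_0$, and compare $f_{h_0}(y)$ with $f_{h_0}(0)$. By (6.15),
$$\Omega|\Delta'|\le Ch_0\ell^\eta+C\sum_h\big(h_0t_hh^{\eta-1}+\rho\lambda_h^\gamma h^\eta\big).$$

Both series are geometric. The quantity $t_hh^{\eta-1}$ is proportional to a negative power of $h$, because $\sigma p/q<1/2-\eta$. At $h=\ell$ it is at most $\ell^\eta$. The quantity $\lambda_h^\gamma h^\eta$ is proportional to a positive power of $h$. At $h=h_0$ it is at most $Ch_0^{\kappa_1}(\log n)^{2\gamma/q}$. Hence
$$\Omega|\Delta'|\le Ch_0\ell^\eta+C\rho^{1+\kappa_1}(\log n)^{3/2}.\tag{6.16}$$

Finally, $q-z\ge2p$ gives $h_0\ell^\eta\le C\rho^{1+\eta q/(q-z)}(\log n)^{3/2}$. Insert (6.13), (6.14) and (6.16) in (6.12). As $K(z)<1/2$, we obtain $|R_n|\le C\rho^{1+K(z)}(\log n)^{3/2}$ on the good event, which proves the theorem. □

### Proofs of Theorems 3.3 and 3.4

By (2.2), $\kappa^*(\mathcal T)\ge\min(\eta,1/2)$. Each of the cases (i), (ii), (iv) and (v) of Theorem 3.1 gives $\kappa^*(\mathcal T)\le\kappa$. This settles $\eta\ge1/2$ for both classes, and $p\le1$ for $\Theta$.

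For $\eta<1/2$, Theorem 3.2 and the Borel–Cantelli lemma give $\kappa^*(\mathcal T)\ge K(z)$, with $z$ as in (2.3). This exceeds $\eta$ when $z>0$, which holds for $\Theta$ if $p>1$, and always for $\Theta^U$. Case (ii) of Theorem 3.1 gives the upper bound $K(d)$. Cases (ii) and (v) together give the equality for $\Theta^U$ when $d=1$ and $p\ge1$.

It remains to check when the bounds for $\Theta$ meet. They clearly do if $\sigma k\ge d$. If $\sigma k<d$ and $\eta k\ge\gamma$, then
$$\frac{\eta q}{q-\sigma k}\ge\eta+\frac{\eta\sigma k}q\ge\kappa_1,$$
so $K(\sigma k)=\kappa_1=K(d)$. Lastly, $p>d+2$ implies $k\ge d+2$. Then either $\eta k\ge\gamma$, or $\sigma k>k-2\gamma\ge d$. □

## REFERENCES

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

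BERMAN, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

BHATTACHARYA, P. K. and GANGOPADHYAY, A. (1990). Kernel and nearest neighbor estimation of a conditional quantile. *Ann. Statist.* **18** 1400–1415.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

CHAUDHURI, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

CHAUDHURI, P., DOKSUM, K. and SAMAROV, A. (1997). On average derivative quantile regression. *Ann. Statist.* **25** 715–744.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

FERNANDES, M., GUERRE, E. and HORTA, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39** 338–357.

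FRANGURIDI, G., GAFAROV, B. and WÜTHRICH, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

GUERRE, E. and SABBAH, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28** 87–129.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

KIEFER, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

KONG, E., LINTON, O. and XIA, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26** 1529–1564.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

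MEISTER, A. and REISS, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* **155** 201–229.

PRAKASA RAO, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39** 76–87.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
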